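\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\smin}{\sigma_{\min}}

\title{Inverting UMAP with Reweighted Radial Basis Functions:\\ The Optimal Error Is Exponential in the Squared Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DeepView draws the decision regions of a classifier by mapping positions of a plot back to the data space. This map minimizes a nonconvex cross-entropy with $n$ anchors in $\R^D$. It is computed from a quadratic lower bound, whose mean error under sufficiently strong Gaussian noise is known to be $O(\exp(-D/2))$. In this paper, we choose the weights of the lower bound by a convex program. The error at the optimum then vanishes for $n\le D$, without any noise. For subexponentially many independent anchors at the same noise level, it drops to $\exp(-(1-o(1))D^2/2)$. An error of $\exp(-\Omega(D^2))$ persists for all independent noise of bounded density. We prove that the Gaussian exponent is optimal, including its constant, and that without noise the problem is NP-hard already for $n=D+1$.
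\end{abstract}

\section{Introduction}

A two-dimensional map of a classifier assigns a prediction to every position of a plot, including positions that carry no data. Each position must therefore be turned into an input for the classifier, and the map is only as reliable as this backward step. In DeepView, Schulz, Hinder and Hammer \cite{deepview} derive the step from the cost function of UMAP \cite{umap}. They seek the point of $\R^D$ whose similarities to $n$ anchors best match the similarities seen in the plot. Their Theorem~2 bounds this cost from below by a quadratic surrogate, shows that a normalized radial basis function (RBF) network minimizes the surrogate, and bounds the mean difference of the two functions by $O(\exp(-D/2))$ under Gaussian noise.

That estimate holds at a point fixed in advance. The point of interest, however, is the minimizer, which depends on the noise, and the neglected part of the cost is nonconvex and unbounded. It remains to determine what the true minimizer is and how accurate a quadratic surrogate can be there. We make three contributions.
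(i) We show that, with optimally chosen weights, the surrogate is exact at the optimum whenever $n\le D$. For $n>D$ and noisy anchors, its mean error is essentially the \emph{$D$-th power} of the earlier one. Outside an event of equally small probability, the true minimizer is unique and is given exactly by a reweighted RBF formula. The noise need not be Gaussian.
(ii) We prove a matching lower bound on the exponent for Gaussian noise.
(iii) We show that, without noise, $n=D+1$ is the exact point at which the problem becomes NP-hard.

\section{Related Work}

Inverse projections have been built from RBF interpolation \cite{monnig} and from neural networks \cite{unproj,lcip}. These methods fit the inverse to data, and do not address the minimizer of the UMAP cost. To our knowledge, \cite[Theorem~2]{deepview} is the best available guarantee for that problem.

Our deterministic arguments adapt known ideas. Treating $\|x\|^2$ as a new variable is standard in source localization, where it gives global solutions for least squares in the squared distances \cite{beck,larsson}. That spare dimensions can remove local minima underlies the method of Burer and Monteiro \cite{bm}; see \cite{sidorenko,cris,yan} for distance problems. Describing a cost as an envelope of quadratics goes back at least to \cite{geman}. For maximin dispersion in a ball, Wang and Xia \cite{wangxia} obtain a relaxation that is tight for few points, a rounding by random directions, and NP-hardness in general. Our reduction uses Nesterov's encoding of graphs by cubic forms \cite{nesterov}, and our noise model is that of smoothed analysis \cite{st}. The main new results are the upper and lower bounds at the scale $D^2$, for which we know no counterpart in these works.

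\section{Reweighted inversion: from the plot to the data space}

The cost of the backward step has an attractive and a repulsive part. The surrogate of \cite{deepview} replaces the repulsion by zero. Since each repulsive term is a convex function of a squared distance, we may instead replace it by any of its tangents. The result is still a quadratic lower bound, and only the weights of the anchors and an additive constant change.

For a given position in the plot, we proceed as follows:
\begin{enumerate}
\item Compute its similarities $w_1,\dots,w_n$ as in DeepView.
\item Minimize the cost in $\R^{D+1}$. After a change of variables, this is a convex program (section~\ref{sec:complexity}).
\item Take the tangents at the minimizer. They give the best quadratic surrogate of the family, with coefficients $c_i$ (section~\ref{sec:surrogates}).
\item If $\sum_i c_i>0$, return $\sum_i c_i\theta_i/\sum_i c_i$, where the $\theta_i$ are the anchors. This is the exact inverse (section~\ref{sec:error}). Otherwise turn the additional coordinate into a direction of $\R^D$: one normal to the anchors if possible, and a random one if not.
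\end{enumerate}
The price of the higher accuracy is one convex program per position, whereas the original weights are available in closed form.

\section{Inverse dimensionality reduction}

Let $D\ge3$, and fix anchors $\theta_1,\dots,\theta_n\in\R^D$ and bandwidths $\sigma_i>0$. A position $y$ determines similarities $w_i=(1+a\|\rho_i-y\|^{2b})^{-1}$ to landmarks $\rho_i$ in the plot. We only use that $w_i\in(0,1]$. Put
\[
u_i(x)=\frac{\|x-\theta_i\|^2}{\sigma_i},\quad v_i(x)=e^{-u_i(x)},\quad
h(u)=-\log(1-e^{-u}),\quad g(u)=-h'(u)=\frac1{e^u-1}.
\]
The inverse of $y$ is a minimizer over $\R^D$ of
\[
f(x)=\hat f(x)+\sum_i(1-w_i)h(u_i(x)),\qquad\text{where }\hat f(x)=\sum_iw_iu_i(x).
\]
Terms with a factor $1-w_i=0$ are always omitted. The function $f$ is the cross-entropy used in the proof of \cite[Theorem~2]{deepview}. It differs from $\sum_iD_{\rm KL}(w_i\|v_i(x))$ by a constant. The original surrogate is $\hat f$, and
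\[
\hat f(x)=\hat f(m)+W\|x-m\|^2,\qquad W=\sum_i\frac{w_i}{\sigma_i},\qquad m=\frac1W\sum_i\frac{w_i}{\sigma_i}\theta_i .
\]

When the anchors are random, we keep $w_i$ and $\sigma_i$ fixed, as in \cite{deepview}. The error of $\hat f$ is then governed by
\[
\varepsilon=\max_i\sup_{x\in\R^D}\E\,v_i(x).
\]
Indeed, $h(u)\ge e^{-u}$ gives
\begin{equation}\label{eq:old}
\sup_x\E\big[f(x)-\hat f(x)\big]\ge(1-\max_iw_i)\,\varepsilon .
\end{equation}
For $\theta_i\sim N(\mu_i,s\sigma_iI)$, a Gaussian integral yields
\begin{equation}\label{eq:gauss}
\E\,v_i(x)=(1+2s)^{-D/2}\exp\Big(-\frac{\|x-\mu_i\|^2}{(1+2s)\sigma_i}\Big),\qquad\varepsilon=(1+2s)^{-D/2}.
\end{equation}
The rate $\exp(-D/2)$ thus corresponds to $s\ge(e-1)/2$, an assumption made in the appendix of \cite{deepview}. By \eqref{eq:old}, a finer analysis of $\hat f$ cannot improve the exponent.

\subsection{Reweighted surrogates}\label{sec:surrogates}

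We have $h''(u)=1/(4\sinh^2(u/2))$, and so
\begin{equation}\label{eq:h2}
e^{-u}\le h''(u)\le u^{-2}.
\end{equation}
For $q\ge0$, let $H(q)=(1+q)\log(1+q)-q\log q$, with $H(0)=0$. This function is strictly concave. The tangent inequality for $h$ reads $h(u)\ge H(q)-qu$, with equality for $q=g(u)$. This suggests the following family.

\begin{definition}
For $q\in[0,\infty)^n$, with $q_i=0$ whenever $w_i=1$, let
\[
c_i=\frac{w_i-(1-w_i)q_i}{\sigma_i},\qquad C=\sum_ic_i,\qquad
\hat f_q(x)=\sum_ic_i\|x-\theta_i\|^2+\sum_i(1-w_i)H(q_i).
\]
Put $G(q)=\inf_{\R^D}\hat f_q$. The errors of the best surrogate and of the original one are
\[
\Gamma=\min_{\R^D}f-\sup_qG(q)\qquad\text{and}\qquad\Gamma_0=\min_{\R^D}f-\min_{\R^D}\hat f .
\]
\end{definition}

Since $\hat f_q\le f$ and $\hat f_0=\hat f$, we have $0\le\Gamma\le\Gamma_0$. We identify $\R^D$ with $\R^D\times\{0\}$ and extend all functions to $\R^{D+1}$ by the same formulas.

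\begin{lemma}\label{lem:lift}
Let $N\in\{D,D+1\}$, and suppose that the anchors lie in an affine hyperplane of $\R^N$, as they always do for $N=D+1$. Then $f$ has a minimizer $X$ in $\R^N$. The vector with $q^*_i=g(u_i(X))$ for $w_i<1$ is the unique maximizer of $G$, and its coefficients satisfy
\[
C\ge0,\qquad\sum_ic_i(X-\theta_i)=0,\qquad G(q^*)=f(X).
\]
\end{lemma}

All proofs are given in the appendix. From now on, $c_i$ and $C$ refer to $q^*$. At every minimizer $x^*\in\R^D$ of $f$ we have $0\le f(x^*)-\hat f_{q^*}(x^*)\le\Gamma$. Hence $\Gamma$ also bounds the difference of cost and surrogate at the true inverse.

\subsection{The error of the best surrogate}\label{sec:error}

Let $\kappa=\smax/(\smin\min_iw_i)\ge1$. Our main result is the following.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(a)] For arbitrary anchors, $\Gamma\le\sum_i(1-w_i)/(2(D-2))$. If $C>0$, then $\Gamma=0$, and the only minimizer of $f$ is
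\[
x^*=\sum_{i=1}^n\frac{c_i}{\sum_jc_j}\,\theta_i .
\]
\item[(b)] If $n\le D$, then $\Gamma=0$.
\item[(c)] Let $n>D$. Suppose that the anchors are independent and that every $\theta_i/\sqrt{\sigma_i}$ has a density bounded by $K^D$, where $K\ge1$. Then
\[
\Prob(\Gamma>0)\le\Prob(C=0)\le\delta:=\big(11K\kappa^2n^5\big)^D\,\varepsilon^{D-2},
\qquad\E\,\Gamma\le\frac{n\,\delta}{2(D-2)} .
\]
\end{enumerate}
\end{theorem}

The reason for the power $D-2$ is geometric. If $C=0$, then $m$ lies in a box that is spanned by $D$ differences of anchors, each shrunk by a similarity. The volume of this box contains a product of $D$ similarities, whereas \eqref{eq:old} contains only one.

\begin{corollary}\label{cor:rates}
Let $n>D$.
\begin{enumerate}
\item[(a)] If the anchors are jointly Gaussian, with arbitrary means and covariance at least $s\operatorname{diag}(\sigma_1,\dots,\sigma_n)\otimes I_D$ for some $s>0$, then
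\[
\max\{\E\,\Gamma,\Prob(C=0)\}\le\exp\Big(-\frac{D^2}2\log(1+2s)+O_s\big(D\log(\kappa n)\big)\Big).
\]
\item[(b)] Under the assumptions of Theorem~\ref{thm:main}(c),
\[
\max\{\E\,\Gamma,\Prob(C=0)\}\le\exp\Big(-\frac{D^2}{47K^2}+O\big(D\log(K\kappa n)\big)\Big).
\]
\end{enumerate}
\end{corollary}

For $s\ge(e-1)/2$ and $\log(\kappa n)=o(D)$, the rate $\exp(-D/2)$ therefore becomes $\exp(-(1-o(1))D^2/2)$. By a union bound, the formula for $x^*$ is then exact simultaneously on any fixed grid of $\exp(o(D^2))$ such positions, with the same exponent in the failure probability.

Part (a) also covers trained anchors. In \cite{deepview}, they are obtained by applying $A^{-1}$ to the data, where $A$ is the matrix of normalized RBF weights. For fixed $A$, independent $N(0,\nu^2)$ noise on the data coordinates gives the covariance $\nu^2(A^\top A)^{-1}\otimes I_D$. We may thus take $s=\nu^2/(\|A\|^2\smax)$. For correlated anchors, this $s$ can be smaller than the marginal noise level in \eqref{eq:gauss}.

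\section{Limits of the approach}

We now examine whether the rate can be improved further, and whether noise is needed.

\subsection{The exponent is optimal}

\begin{theorem}\label{thm:lower}
Fix $s>0$. Let $n=D+2$, $w_i=1/2$ and $\sigma_i=1$, and let the anchors be independent with law $N(0,sI)$. Then
\[
\lim_{D\to\infty}\frac{\log\E\,\Gamma}{D^2}=\lim_{D\to\infty}\frac{\log\Prob(\Gamma>0)}{D^2}=-\frac12\log(1+2s),
\qquad\text{while}\qquad\E\,\Gamma_0\ge e^{-O_s(D)}.
\]
\end{theorem}

So no choice of $q$ improves the leading term in Corollary~\ref{cor:rates}(a). The last inequality shows that the gain is due to the reweighting: measured in the same way, the original surrogate still has an exponent of order $D$.

\subsection{The role of noise}\label{sec:complexity}

\begin{theorem}\label{thm:hard}
Let the $\theta_i$, $\sigma_i$ and $w_i$ be rational.
\begin{enumerate}
\item[(a)] The value $G(q^*)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the input length. The same therefore holds for $\min_{\R^D}f$ whenever $\Gamma=0$, and in particular for $n\le D$.
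\item[(b)] For $n=D+1$, computing $\min_{\R^D}f$ within $n^{-14}$ is NP-hard, even if all $w_i=1/2$ and all $\sigma_i=1$.
\end{enumerate}
\end{theorem}

Unless $\mathrm P=\mathrm{NP}$, no efficient method, quadratic or not, attains exponential accuracy for all configurations of more than $D$ anchors.

\section{Conclusion}

Reweighting turns the quadratic surrogate of DeepView into an exact description of the optimum for $n\le D$, a range that includes both image experiments of \cite{deepview}. With more anchors and noise, the remaining error is exponentially small in $D^2$, and we have determined the worst-case Gaussian exponent. These guarantees concern the optimum; we do not claim the same accuracy of the surrogate at other points. Whether the exact inverse also yields more informative pictures is an empirical question that we have not studied.

\appendix
\section{Appendix: Proofs}

\subsection{Deterministic statements}

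\begin{proof}[Proof of Lemma~\ref{lem:lift}]
For $(x,r)\in\R^D\times\R$ and any $q$, we have $\hat f_q(x,r)=\hat f_q(x)+Cr^2$. Hence $G(q)$ is also the infimum over $\R^{D+1}$; both infima are $-\infty$ if $C<0$.

The function $f:\R^N\to[0,\infty]$ is continuous, and it is coercive because $f\ge\hat f$. So it has a minimizer $X$, near which it is smooth. For $q^*$ as stated, $f$ and $\hat f_{q^*}$ have the same value and gradient at $X$. This gives $\sum_ic_i(X-\theta_i)=0$.

Let $\nu$ be a unit normal of the hyperplane. Then $\ell=\langle\nu,X-\theta_i\rangle$ does not depend on $i$, and the last equation implies $C\ell=0$. The second derivative of $f$ at $X$ in direction $\nu$ is
\[
2C+4\ell^2\sum_i(1-w_i)h''(u_i(X))/\sigma_i^2\ge0 .
\]
Thus $C=0$ if $\ell\ne0$, and $C\ge0$ if $\ell=0$. It follows that $\hat f_{q^*}$ is convex and minimal at $X$, so $G(q^*)=f(X)$. For every $q$ we have $G(q)\le\hat f_q(X)\le f(X)$, so $q^*$ is a maximizer. It is unique, since $G$ is the sum of the strictly concave function $\sum_i(1-w_i)H(q_i)$ and an infimum of affine functions.
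\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
If $n\le D$, the anchors lie in a hyperplane of $\R^D$, and Lemma~\ref{lem:lift} with $N=D$ gives (b).

For (a), let $X=(x,r)$ minimize $f$ on $\R^{D+1}$. If $C>0$, then $X=\sum_ic_i\theta_i/C$ lies in $\R^D$. Moreover $f(z)\ge\hat f_{q^*}(z)=f(X)+C\|z-X\|^2$ for all $z$. This proves the second claim.

For the first claim we may assume $r\ne0$. Let $\omega$ be uniform on the unit sphere of $\R^D$. Then
\[
u_i(x+r\omega)=u_i(X)\big(1+\langle a_i,\omega\rangle\big),\qquad
a_i=\frac{2r(x-\theta_i)}{\|x-\theta_i\|^2+r^2},\qquad\|a_i\|\le1,
\]
so $\E\,u_i(x+r\omega)=u_i(X)$. By \eqref{eq:h2}, $h(u)+\log u$ is concave. Jensen's inequality and the symmetry of $\omega$ give
\[
\E\,h(u_i(x+r\omega))-h(u_i(X))\le-\E\log(1+\langle a_i,\omega\rangle)\le-\tfrac12\E\log(1-\omega_1^2).
\]
The variable $1-\omega_1^2$ has the law $\mathrm{Beta}(\frac{D-1}2,\frac12)$. Since the digamma function $\psi$ is concave, the right side equals
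\[
\tfrac12\big(\psi(\tfrac D2)-\psi(\tfrac{D-1}2)\big)\le\tfrac14\big(\psi(\tfrac D2)-\psi(\tfrac D2-1)\big)=\frac1{2(D-2)} .
\]
The claim follows from $\Gamma\le\E f(x+r\omega)-f(X)$.
\end{proof}

\subsection{The upper bound under noise}

For a set $T$ of $D+1$ indices, let $V_T=\min_x\sum_{i\in T}u_i(x)$. The minimum is the same over $\R^D$ and over $\R^{D+1}$.

\begin{lemma}\label{lem:cluster}
For independent anchors and $0<\lambda\le1$, we have $\E\,e^{-\lambda V_T}\le(D+1)^{D/2}\varepsilon^{\lambda D}$.
\end{lemma}

\begin{proof}
Let $\Lambda=\sum_{i\in T}1/\sigma_i$, and let $x_T$ be the minimizing point. Then $\sum_{i\in T}u_i(x)=V_T+\Lambda\|x-x_T\|^2$, whence
\[
e^{-\lambda V_T}=(\lambda\Lambda/\pi)^{D/2}\int_{\R^D}\prod_{i\in T}v_i(x)^\lambda\,dx .
\]
Choose $l\in T$ with the smallest bandwidth. Take expectations, use independence, and bound $\E\,v_i(x)^\lambda\le\varepsilon^\lambda$ for the $D$ indices $i\ne l$ by Jensen's inequality. Since $\int v_l^\lambda\,dx=(\pi\sigma_l/\lambda)^{D/2}$, we obtain the bound $(\Lambda\sigma_l)^{D/2}\varepsilon^{\lambda D}$. Finally, $\Lambda\sigma_l\le D+1$.
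\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By (a), it suffices to prove $\Prob(C=0)\le\delta$. Almost surely, any $D+1$ anchors are affinely independent, and we assume this throughout. Let $X$ minimize $f$ on $\R^{D+1}$ and write $u_i=u_i(X)$. If $C=0$, Lemma~\ref{lem:lift} gives
\begin{equation}\label{eq:degenerate}
\sum_ic_i=0,\qquad\sum_ic_i\theta_i=0 .
\end{equation}

\textbf{Case 1: $n=D+1$.} Affine independence forces $c_i=0$ for all $i$, that is, $e^{-u_i}=w_i\ge1/\kappa$. So $e^{-V_T}\ge\kappa^{-(D+1)}$ for $T=\{1,\dots,n\}$. By Markov's inequality and Lemma~\ref{lem:cluster}, this has probability at most $\kappa^{D+1}(D+1)^{D/2}\varepsilon^D\le\delta$.

\textbf{Case 2: $n\ge D+2$.} We show that \eqref{eq:degenerate} places $m$ in one of a few small sets, each of which depends on only $D+1$ anchors.

\emph{Step 1: a second representation of $m$.} Put $b_i=(1-w_i)q_i^*/(\sigma_iW)\ge0$. Then \eqref{eq:degenerate} says that
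\[
\sum_ib_i=1,\qquad m=\sum_ib_i\theta_i .
\]
Since $\sigma_iW\ge n/\kappa$, we have $b_i(e^{u_i}-1)\le\kappa/n$. Together with $b_i\le1$, this gives
\[
b_i\le\bar b_i:=\min\{1,2\kappa e^{-u_i}\}.
\]
Choose $j$ with $b_j\ge1/n$. The same inequality gives $e^{u_j}\le1+\kappa\le2\kappa$.

\emph{Step 2: reduction to $D+1$ anchors.} We use a basis of maximal volume, as for barycentric spanners \cite{ak}. The vectors $z_i=\bar b_i(\theta_i-\theta_j)$, $i\ne j$, span $\R^D$. Choose a set $S\not\ni j$ of $D$ indices that maximizes $|\det(z_i)_{i\in S}|$. By Cramer's rule, every $z_k$ has coefficients in $[-1,1]$ in this basis. Hence $m-\theta_j=\sum_{k\ne j}(b_k/\bar b_k)z_k$ has coefficients in $[-n,n]$. In other words,
\[
m=\theta_j+n\sum_{i\in S}t_i(\theta_i-\theta_j)\qquad\text{with }|t_i|\le\bar b_i .
\]
With $T=S\cup\{j\}$, Step 1 yields
\[
\prod_{i\in S}|t_i|\le(2\kappa)^De^{u_j}e^{-\sum_{i\in T}u_i}\le(2\kappa)^{D+1}e^{-V_T}.
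\]
Thus $m$ belongs to
\[
E_{j,S}=\Big\{\theta_j+n\sum_{i\in S}t_i(\theta_i-\theta_j):\ t\in[-1,1]^S,\ \prod_{i\in S}|t_i|\le(2\kappa)^{D+1}e^{-V_T}\Big\}.
\]
For a fixed pair $(j,S)$, this set depends only on the anchors in $T$. We fix such a pair in the next two steps.

\emph{Step 3: the volume of $E_{j,S}$.} We have $\int_{-1}^1|t|^{-(1-1/D)}dt=2D$. By Markov's inequality, the admissible vectors $t$ therefore fill a volume of at most
\[
(2D)^D\big((2\kappa)^{D+1}e^{-V_T}\big)^{1-1/D}\le(4\kappa D)^De^{-(1-1/D)V_T}.
\]
Next, $\|\theta_i-\theta_j\|^2\le2\|\theta_i-x_T\|^2+2\|\theta_j-x_T\|^2\le2\smax V_T$ for $i\in S$. Hadamard's inequality gives
\[
|\det(\theta_i-\theta_j)_{i\in S}|\le(2\smax V_T)^{D/2}\le\smax^{D/2}D^De^{V_T/D},
\]
because $(2V)^{D/2}e^{-V/D}$ is largest at $V=D^2/2$. Consequently,
\[
\operatorname{vol}E_{j,S}\le\smax^{D/2}(4\kappa nD^2)^De^{-(1-2/D)V_T}.
\]

\emph{Step 4: the probability of $m\in E_{j,S}$.} Since $n\ge D+2$, there is an index $k\notin T$. Condition on all anchors other than $\theta_k$. This fixes $E_{j,S}$. The coefficient of $\theta_k/\sqrt{\sigma_k}$ in $m$ is $w_k/(\sqrt{\sigma_k}W)\ge\sqrt{\smax}/(\kappa n)$, as $W\le n/\smin$. So the conditional density of $m$ is at most $(K\kappa n)^D\smax^{-D/2}$. Lemma~\ref{lem:cluster} with $\lambda=1-2/D$ now gives
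\[
\Prob(m\in E_{j,S})\le(4K\kappa^2n^2D^2)^D\,n^{D/2}\,\varepsilon^{D-2}.
\]

There are at most $n(en/D)^D\le n^{D/2}(en/D)^D$ pairs $(j,S)$. Summing over them, we obtain $\Prob(C=0)\le(4eK\kappa^2n^4D)^D\varepsilon^{D-2}\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
(a) In law, $\theta_i=\mu_i+\sqrt{s\sigma_i}\,\xi_i$, where the $\xi_i$ are independent standard Gaussian vectors and $(\mu_i)$ is a Gaussian family independent of them. Condition on $(\mu_i)$ and apply Theorem~\ref{thm:main}(c), with $K=\max\{1,(2\pi s)^{-1/2}\}$ and $\varepsilon$ from \eqref{eq:gauss}.

(b) A ball of radius $\sqrt t$ has volume at most $(2\pi et/D)^{D/2}$. Hence
\[
\E\,v_i(x)\le e^{-t}+\Prob(u_i(x)\le t)\le e^{-t}+(2\pi eK^2t/D)^{D/2}.
\]
The choice $t=D/(2\pi e^2K^2)$ gives $\varepsilon\le2\exp(-D/(47K^2))$, and Theorem~\ref{thm:main}(c) applies.
\end{proof}

\subsection{The lower bound}

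\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds follow from Corollary~\ref{cor:rates}(a). Number the anchors $\theta_0,\dots,\theta_{D+1}$, and let $\bar\theta$ be the centroid of $\theta_1,\dots,\theta_{D+1}$. Put $\tau=s/(1+2s)$ and fix $\alpha\in(0,1/2)$. Constants may depend on $s$ and $\alpha$, and $D$ is large. We write $B(p,r)$ for a closed ball.

\emph{Step 1: a small simplex.} Let $\mathcal A$ be the event that
\begin{gather*}
(1-\alpha)\tau D\le\|\theta_i-\bar\theta\|^2\le(1+\alpha)\tau D\quad(i\ge1),\qquad\|\bar\theta\|^2\le D,\\
\max_{i\ge1}|\langle\omega,\theta_i-\bar\theta\rangle|\ge D^{-3}\quad\text{for all unit vectors }\omega\in\R^D.
\end{gather*}
If $\theta_1,\dots,\theta_{D+1}$ were drawn from $N(0,\tau I)$, the probability of $\mathcal A$ would tend to one. For the first line, this follows from $\chi^2$ concentration and a union bound. For the second, the quadratic form $\sum_{i\ge1}\langle\omega,\theta_i-\bar\theta\rangle^2$ equals $\tau\|Z\omega\|^2$ for a standard Gaussian $D\times D$ matrix $Z$. The least singular value of $Z$ is at least $D^{-1/2}$ times the least distance of a column to the span of the others, and each such distance has the law $|N(0,1)|$. So this singular value exceeds $D^{-2}$ with probability $1-O(D^{-1/2})$, which suffices.

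The density of the true law with respect to this auxiliary law is
\[
(1+2s)^{-D(D+1)/2}\exp\Big(\sum_{i\ge1}\|\theta_i\|^2\Big).
\]
On $\mathcal A$, we have $\sum_{i\ge1}\|\theta_i\|^2\ge\sum_{i\ge1}\|\theta_i-\bar\theta\|^2\ge(1-\alpha)\tau D^2$. Therefore
\begin{equation}\label{eq:A}
\Prob(\mathcal A)\ge\tfrac12(1+2s)^{-D(D+1)/2}e^{(1-\alpha)\tau D^2}.
\end{equation}
Fix $\theta_1,\dots,\theta_{D+1}$ in $\mathcal A$.

\emph{Step 2: a degenerate position for $\theta_0$.} For $(p,t)\in B(\bar\theta,1)\times[0,1]$ and $i\ge1$, let
\[
\tilde c_i=\tfrac12\big(1-g(\|p-\theta_i\|^2+t)\big)=\tfrac12-e^{-\Omega(D)} .
\]
The continuous map
\[
(p,t)\mapsto\Big(\frac{\sum_{i\ge1}\tilde c_i\theta_i}{\sum_{i\ge1}\tilde c_i},\ g^{-1}\Big(1+2\sum_{i\ge1}\tilde c_i\Big)\Big)
\]
sends this set into itself: its first component is exponentially close to $\bar\theta$, and its second is of order $1/D$. By Brouwer's theorem it has a fixed point $(p,t)$, with $t=\Theta(1/D)$.

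Set $\theta_0=p$, $X=(p,\sqrt t)\in\R^{D+1}$ and $q_i=g(u_i(X))$. The coefficients of $\hat f_q$ are $\tilde c_i$ for $i\ge1$ and $(1-g(t))/2=-\sum_{i\ge1}\tilde c_i$ for $i=0$. They satisfy \eqref{eq:degenerate}, so $\hat f_q$ is constant, with value $f(X)$. Since $G\le f(X)$, the vector $q$ maximizes $G$. Thus
\begin{equation}\label{eq:breg}
\Gamma=\min_{x\in\R^D}(f-\hat f_q)(x)=\frac12\min_{x\in\R^D}\sum_iJ\big(u_i(x),u_i(X)\big),
\end{equation}
where $J(u,u')=h(u)-h(u')-h'(u')(u-u')\ge0$.

\emph{Step 3: the gap at this position.} For $x\in\R^D$, let $\Delta_i=u_i(x)-u_i(X)$. Then
\[
\Delta_0=\|x-p\|^2-t,\qquad\Delta_i-\frac1{D+1}\sum_{k\ge1}\Delta_k=-2\langle x-p,\theta_i-\bar\theta\rangle\quad(i\ge1).
\]
If $\|x-p\|^2\le t/2$, then $|\Delta_0|\ge t/2$. Otherwise, the last condition in $\mathcal A$ gives $\max_i|\Delta_i|\ge\sqrt{t/2}\,D^{-3}$. In both cases some $|\Delta_i|$ is at least $D^{-4}$. By \eqref{eq:h2}, $|u-u'|\ge D^{-4}$ implies $J(u,u')\ge\frac12D^{-8}e^{-u'-1}$. Also $u_i(X)\le(1+\alpha)\tau D+O(\sqrt D)$ for all $i$. Hence \eqref{eq:breg} gives
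\[
\Gamma\ge e^{-(1+2\alpha)\tau D}\qquad\text{for }\theta_0=p .
\]

\emph{Step 4: stability.} Let $\theta_0\in B(p,1)$, so that $m\in B(\bar\theta,1)$. Let $x$ minimize $f$ on $\R^N$, where $N\in\{D,D+1\}$. A point $x'\in\R^D$ at distance $1$ from $\theta_0$ satisfies $\|x'-m\|\le4$ and $f(x')-\hat f(x')\le1$. From $\hat f(x)\le f(x')$ and $W=n/2\ge1$, we get $\|x-m\|^2\le17$. So $x\in B(\bar\theta,6)$.

Translate both $x$ and $\theta_0$ by a vector $\zeta\in\R^D$ with $\|\zeta\|\le1$. The term of $f$ with index $0$ does not change. Each other term has a gradient of norm $O(\sqrt D)$ on $B(\bar\theta,7)$. So the minimum increases by at most $O(D^{3/2})\|\zeta\|$. Applying this in both directions, and using $\Gamma=\min_{\R^D}f-\min_{\R^{D+1}}f$, we see that moving $\theta_0$ from $p$ to $p+\zeta$ changes $\Gamma$ by $O(D^{3/2})\|\zeta\|$. Therefore
\[
\Gamma\ge\tfrac12e^{-(1+2\alpha)\tau D}\qquad\text{whenever }\|\theta_0-p\|\le e^{-(1+3\alpha)\tau D}.
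\]

\emph{Step 5: the probability.} The density of $\theta_0$ on this ball is at least $e^{-O(D)}$. So the ball has probability at least $\exp(-(1+3\alpha)\tau D^2-O(D\log D))$. Combining this with \eqref{eq:A} gives
\[
\Prob\Big(\Gamma\ge\tfrac12e^{-(1+2\alpha)\tau D}\Big)\ge(1+2s)^{-D^2/2}\exp\big(-4\alpha\tau D^2-O(D\log D)\big).
\]
Both limits follow, since $\alpha$ was arbitrary.

Finally, $\Gamma_0=\min_x\big(W\|x-m\|^2+\frac12\sum_ih(u_i(x))\big)$. Treating $\|x-m\|\ge1$ and $\|x-m\|<1$ separately gives $\Gamma_0\ge\frac12\exp(-(\|m-\theta_0\|+1)^2)$. By Markov's inequality, $\|m-\theta_0\|^2\le2sD$ with probability at least $1/2$. Hence $\E\,\Gamma_0\ge e^{-O(D)}$.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Translate the anchors so that $m=0$. For $t\ge\|x\|^2$, let
\[
R(x,t)=f\big(x,\sqrt{t-\|x\|^2}\big)=\hat f(0)+Wt+\sum_i(1-w_i)\,h\Big(\frac{t-2\langle x,\theta_i\rangle+\|\theta_i\|^2}{\sigma_i}\Big).
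\]
This function is convex, and its minimum is $G(q^*)$ by Lemma~\ref{lem:lift}. Since $h(1)<1$, comparison with $(0,\smax)$ shows that a minimizer has $t\le t_0:=\smax+n/W$. Raising $t$ by $\xi=\min\{1,2^{-k-1}/W\}$ raises $R$ by at most $2^{-k-1}$. It therefore suffices to minimize $R$ within $2^{-k-1}$ on the body $\{\|x\|^2+\xi\le t\le t_0+4\}$, which contains the ball of radius $1/2$ around $(0,3)$.

On this body, all arguments of $h$ are at least $\xi/\smax$. Replace $h$ below this value by its tangent. Then $R$ is convex on the whole space and can be evaluated to any number of digits in polynomial time. The ellipsoid method minimizes such a function, over a convex body with a membership test and known inner and outer balls, in time polynomial in the encoding length and the number of required digits \cite[Section~4.3]{gls}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
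Take a graph on $N\ge2$ vertices with clique number $\omega\ge2$, and put $n=4N^2$. All implied constants below are absolute.

\emph{Step 1: a sum of cubes.} Split $\R^n$ into blocks of four coordinates, indexed by ordered pairs of vertices. Let $L$ be the subspace of vectors whose diagonal blocks vanish and whose block $(i,j)$, $i\ne j$, has the form
\[
(\alpha_i+\alpha_j+\beta_{ij},\ \alpha_i-\alpha_j-\beta_{ij},\ -\alpha_i+\alpha_j-\beta_{ij},\ -\alpha_i-\alpha_j+\beta_{ij}),
\]
where $\beta_{ij}=0$ unless $i$ and $j$ are adjacent. For $z\in L$, every block sums to zero, and
\[
\|z\|^2=8(N-1)\|\alpha\|^2+4\|\beta\|^2,\qquad\sum_kz_k^3=24\sum_{i\ne j}\alpha_i\alpha_j\beta_{ij}.
\]
By the Motzkin--Straus theorem \cite{ms}, the sum of $p_ip_j$ over ordered adjacent pairs has maximum $1-1/\omega$ on probability vectors $p$. As in \cite{nesterov}, Cauchy--Schwarz then shows that, for given $\|\alpha\|$ and $\|\beta\|$, the largest sum of cubes is $24\|\alpha\|^2\|\beta\|\sqrt{1-1/\omega}$. Optimizing the two norms gives
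\[
M:=\max_{z\in L,\ \|z\|=1}\sum_kz_k^3=\frac{\sqrt{1-1/\omega}}{\sqrt3\,(N-1)} .
\]
The values of $M$ for different $\omega$ are $\Omega(n^{-3/2})$ apart.

\emph{Step 2: the anchors.} Let $P$ and $P'$ be the orthogonal projections onto $L$ and onto $\one^\perp\cap L^\perp$. With $\eta=n^{-4}$ and the standard basis $e_k$, put
\[
\theta_k=(\eta P+n^{-1/2}P')e_k\in\one^\perp,\qquad k=1,\dots,n.
\]
Since $\sqrt n=2N$, these vectors are rational, and so is the reflection that exchanges $\one/\sqrt n$ and $e_n$. It maps $\one^\perp$ isometrically onto $\R^{n-1}$. We thus obtain a rational instance with $D=n-1$ in polynomial time, and may analyze it in $\one^\perp$.

Let $d_k=\|\theta_k\|^2=\eta^2P_{kk}+(1-1/n-P_{kk})/n\le1/n$. The basis of $L$ given by the parameters $\alpha_i$ and $\beta_{ij}$ is orthogonal, and each of its vectors has entries of constant modulus on each block. Hence $P_{kk}$ and $d_k$ are constant on blocks, and $Pd=0$.

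For $x\in\one^\perp$, let $z_k=u_k(x)-\log2$. Writing a bar for the mean of the entries, we have
\[
Pz=-2\eta Px,\qquad P'z=P'd-2n^{-1/2}P'x,\qquad\bar z=\|x\|^2+\bar d-\log2 .
\]
Eliminating $x$ shows that a vector $z$ arises in this way if and only if
\begin{equation}\label{eq:quadric}
\|Pz\|^2=\varrho^2+4\eta^2\Big(\bar z+\frac n2\langle P'd,z\rangle-\frac n4\|P'z\|^2\Big),
\end{equation}
where $\varrho=2\eta\,(\log2-\bar d-\frac n4\|P'd\|^2)^{1/2}$. As $\bar d\le1/16$ and $\|d\|^2\le1/n$, we have $\eta\le\varrho\le2\eta$.

\emph{Step 3: the minimum.} The cost is $f(x)=n\log2+\sum_k\chi(z_k)$, where
\[
\chi(t)=\tfrac12t-\tfrac12\log(2-e^{-t})=\tfrac12t^2-\tfrac12t^3+O(t^4)\qquad(t\to0).
\]
Every $z\in L$ of norm $\varrho$ satisfies \eqref{eq:quadric}. Hence
\[
\min f-n\log2\le\tfrac12\varrho^2-\tfrac12M\varrho^3+O(\eta^4).
\]
Conversely, let $z$ belong to a minimizer, and put $z'=z-Pz$. By convexity, $\chi(t)$ is at least a constant times $\min\{t^2,1\}$. The last bound thus forces $\|z\|=O(\eta)$ for large $n$. Equation \eqref{eq:quadric} now gives $\big|\|Pz\|^2-\varrho^2\big|=O(n\eta^2\|z'\|)$. The gradient of the sum of cubes has norm $O(\eta^2)$ between $z$ and $Pz$, so
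\[
\sum_kz_k^3\le M\|Pz\|^3+O(\eta^2\|z'\|)\le M\varrho^3+O(n\eta^2\|z'\|).
\]
It follows that
\[
\sum_k\chi(z_k)\ge\tfrac12\varrho^2-\tfrac12M\varrho^3+\tfrac12\|z'\|^2-O(n\eta^2\|z'\|)-O(\eta^4).
\]
Minimizing the right side over $\|z'\|$ and combining both bounds, we obtain
\[
\min f=n\log2+\tfrac12\varrho^2-\tfrac12M\varrho^3+O(n^2\eta^4).
\]
The remainder is $O(n^{-14})$, whereas different clique numbers change $M\varrho^3$ by $\Omega(n^{-27/2})$. The number $\varrho$ can be computed from the instance to any polynomial number of digits. For large $N$, an approximation of $\min f$ within $n^{-14}$ therefore determines $\omega$, which is NP-hard to compute.
\end{proof}

\end{document}
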